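# A Time-Scale Hierarchy for Multirate Training of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a network with $N$ units on $D$ examples by stochastic gradient descent (SGD) costs $ND$ unit evaluations. We determine how far this cost falls when different units may be evaluated at different rates. For residual networks in the mean-field scaling, of any depth and with Lipschitz gradients, the worst-case cost of reproducing the function learned by SGD to accuracy $\varepsilon$ with $r$ rates is $\varepsilon^{-2}\min\{N,\varepsilon^{-2}\}^{1/r}$, up to logarithmic factors. A multirate SGD scheme with linear drift attains this cost. The lower bound holds for every algorithm that accesses the units through evaluations, even if it chooses its rates adaptively. At accuracy $D^{-1/2}$ and for $N\le D$, the optimal cost is therefore $N^{1/r}D$. No single-rate method improves on SGD, and each further rate gives a polynomial speed-up. Our constants are polynomial in the training time and exponential in the accumulated loss gradient, and we show that the exponential dependence is necessary.

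## 1. Introduction

A multirate method divides a system into parts and advances each part on its own time scale (Gear & Wells, 1984). Vlaar & Leimkuhler (2022) brought this idea to neural network training. They differentiated most of a network only every $k$ steps, let those parameters drift linearly in between, and nearly halved the time needed for fine-tuning. They also described an extension to $r$ time scales, and a regularizer in which a random set of slow parameters is switched off during the fast steps.

Their work leaves open how much can be gained in this way. Their convergence bound does not improve on that of SGD. Their speed-up is always below two, because every step still makes a full forward pass. It is also unclear whether a good single-rate method could do equally well, or whether a third rate adds anything to the first two.

To see why a much larger gain is possible, suppose that we want the output of a network with $N$ units to accuracy $D^{-1/2}$, the usual statistical error for $D$ examples. Give each unit only $D/\sqrt N$ large updates. Each unit then has an error of about $N^{1/4}D^{-1/2}$, part of which is systematic and survives averaging over the units. Now give a random set of $\sqrt N$ units an additional fast copy with $D$ updates. Comparing the fast and slow copies estimates the systematic error to relative accuracy $N^{-1/4}$, which is enough to correct it. Each of the two time scales uses $\sqrt N D$ updates. We turn this heuristic into an algorithm for deep networks and prove that it is optimal (Table 1).

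| Number of rates | 1 | 2 | $r$ | $\log(1/\varepsilon)$ |
|---|---|---|---|---|
| Cost for $N\le D=\varepsilon^{-2}$ | $ND$ | $N^{1/2}D$ | $N^{1/r}D$ | $D$ |
| Cost for $N\ge\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2-2/r}$ | $\varepsilon^{-2}$ |

*Table 1. Optimal cost at a fixed training time, up to logarithmic factors. The last column uses Assumption 3.2.*

The paper makes three contributions.

- (Section 3) We give a multirate scheme that reproduces a prescribed run of SGD with momentum at the costs in Table 1. Both forward and backward passes are counted.
- (Section 4) We prove a matching lower bound for every $r$. The number of time scales is thus a computational resource with a strict hierarchy.
- (Section 5) We show that the speed-up extends to the limit of training when the loss gradient decays exponentially, and that it can disappear for runs that spend a long time near a saddle.

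## 2. Background

**Networks.** A network has $N$ units arranged in $L$ layers. Unit $u$ lies in layer $\lambda(u)$, has a parameter vector $\theta_u$, and computes a vector $\varphi_u(z;h,\theta_u)$ from the example $z$ and the hidden state $h$. Starting from an embedding $h_0(z)$, the forward pass is

$$
h_j=h_{j-1}+\frac1N\sum_{u:\lambda(u)=j}\varphi_u(z;h_{j-1},\theta_u),\qquad F_\theta(z)=h_L. \tag{1}
$$

For $L=1$ this is a mean-field network with one hidden layer (Mei et al., 2018). For general $L$ it is a residual network in the feature-learning scaling studied by Chizat (2025), where a unit may be a neuron or an attention head. The initial parameters are arbitrary, so the network may be pre-trained. We write $|\cdot|$ for Euclidean and operator norms.

**The reference run.** Let $\mathcal L_z$ be the loss on example $z$. Fix any sequence of minibatches, and let $P_t$ be the uniform distribution on minibatch $t$. SGD with stepsize $\eta$ and momentum $\mu\in[0,1)$ starts from $p_0=0$ and performs, for $t=0,\dots,D-1$,

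$$
g_{t,u}=N\,\mathbb E_{z\sim P_t}\nabla_{\theta_u}\mathcal L_z(F_{\theta_t}(z)),\qquad p_{t+1}=\mu p_t+g_t,\qquad \theta_{t+1}=\theta_t-\eta p_{t+1}. \tag{2}
$$

Put $\gamma=\eta/(1-\mu)$ and $\rho_t=\mathbb E_{z\sim P_t}|\nabla\mathcal L_z(F_{\theta_t}(z))|$, where the gradient is with respect to the network output. We measure the length of the run by known upper bounds

$$
T\ge\max\{1,\gamma D\},\qquad R\ge\gamma\sum_{t<D}\rho_t
$$

on the *training time* and the *accumulated loss gradient*.

**Cost.** An *evaluation* of unit $u$ returns $\varphi_u$ and its derivative at a chosen point $(z,h,\theta)$. Algorithms may be randomized and adaptive. Sampling examples and evaluating $h_0$ or the loss are free; our algorithm does each at most once per pass. An algorithm returns a network $\widehat F$ built from the functions $\varphi_u$, with any parameters and any real multipliers in place of $1/N$.

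**Definition 2.1.** Suppose that an execution evaluates unit $u$ exactly $W_u$ times. Its *$r$-rate cost* is the minimum of

$$
\sum_i |G_i|\max_{u\in G_i}W_u
$$

over partitions of $\{u:W_u>0\}$ into at most $r$ groups $G_i$. An algorithm *reproduces the run to accuracy $\varepsilon$ at $r$-rate cost $W$* if the following holds for every test distribution $P$. With probability at least $9/10$, its $r$-rate cost is at most $W$ and $\|\widehat F-F_{\theta_D}\|_{L^2(P)}\le\varepsilon$.

The $r$-rate cost is at least the total number of evaluations. The two are equal when the units fall into $r$ groups, each evaluated at a common frequency. Units that are never evaluated cost nothing. SGD with batch size one has $1$-rate cost $ND$. Throughout, $0<\varepsilon\le1/2$ and

$$
N_*=\min\{N,\varepsilon^{-2}\}.
$$

## 3. Multirate Training with $r$ Rates

Section 3.1 describes the scheme, and Section 3.2 states its guarantee.

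### 3.1. A Nested Multirate Scheme

**Choice of partitioning.** Fix integers $B\ge1$, $k\ge2$ and $s\le r$ with $Bk^{s-1}\le N$. For $\ell=1,\dots,s$, divide the positive integers into consecutive blocks of length $Bk^{\ell-1}$. At scale $1$, choose a uniform representative of each block. At scale $\ell+1$, choose the representative of each block uniformly from the $k$ representatives of scale $\ell$ that it contains. All choices are independent.

Let $U_\ell$ consist of the representatives of scale $\ell$ that are at most $N$, and put $c_\ell=Bk^{\ell-1}/N$. Then

$$
U_1\supseteq\dots\supseteq U_s,\qquad \tfrac12\le c_\ell|U_\ell|\le2. \tag{3}
$$

Each $u\in U_\ell$ has a copy $\theta^\ell_u$ of its parameters, initialized at $\theta_{0,u}$, and a momentum $p_u^\ell$, initialized at zero. Scale $1$ is the slowest.

**Composite networks.** Scale $\ell$ is trained inside a network $\sigma^\ell$ whose layer $j$ adds to the hidden state

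$$
c_1\sum_{\substack{u\in U_1\\ \lambda(u)=j}}\varphi_u(z;h,\theta_u^1)
+\sum_{q=2}^{\ell}c_q\sum_{\substack{u\in U_q\\ \lambda(u)=j}}\big[\varphi_u(z;h,\theta_u^q)-\varphi_u(z;h,\theta_u^{q-1})\big]. \tag{4}
$$

We call the $|U_q|$ terms with weight $c_q$, over all layers, *part $q$*. Each scale corrects the slower ones and never sees the faster ones. As a result, the sample $U_{\ell+1}$ is drawn independently of the errors that it is used to correct.

For any such network $\sigma$, let $h_j^\sigma$ be its hidden states and let $b_j^\sigma$ be the gradient of the loss with respect to $h_j^\sigma$. Define

$$
G^\sigma(z;u,\theta)=\partial_\theta\varphi_u(z;h^\sigma_{\lambda(u)-1},\theta)^\top b^\sigma_{\lambda(u)}.
$$

**Cheap passes.** The *thinned network* $\sigma^\ell[n]$ is formed by drawing $n$ terms uniformly with replacement from each part $q$, and giving each the weight $c_q|U_q|/n$. All other terms are switched off, and empty layers are skipped. Thinning biases the gradient. Algorithm 2 removes most of the bias with a randomized telescoping sum (Rhee & Glynn, 2015; Asi et al., 2021).

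> **Algorithm 1. Nested multirate SGD with linear drift**, with rates $n_1<\dots<n_s$.
>
> For $t=0,\dots,D-1$, and simultaneously for all $\ell\le s$ and $u\in U_\ell$:
> 1. Draw a Poisson number of *kicks* with mean $\gamma n_\ell$.
> 2. For each kick, obtain an independent estimate $\hat g$ from Algorithm 2.
> 3. Set $p_u^\ell:=\mu p_u^\ell+(\gamma n_\ell)^{-1}\sum\hat g$, and then $\theta_u^\ell:=\theta_u^\ell-\eta p_u^\ell$.
>
> Return $\sigma^s$.

> **Algorithm 2. Gradient estimate for the copy $\theta_u^\ell$**, with truncation level $m\ge1$.
> 1. Draw $z\sim P_t$, and draw $J\ge1$ with $\Pr(J=i)=2^{-i}$.
> 2. Let $X_i$ denote $G^{\sigma^\ell[2^i]}(z;u,\theta_u^\ell)$, projected onto the ball of radius $A^2e^{12A}$, with $A$ as in Assumption 3.1.
> 3. Return $\hat g=X_0+\mathbf 1_{\{J\le m\}}2^J(X_J-X_{J-1})$, computing only the $X_i$ that are needed.

**Linear drift.** During $i$ steps without a kick, a copy with momentum $p$ moves along a straight line by $-\gamma\mu(1-\mu^i)p$. It therefore needs to be accessed only when it is kicked or drawn. Apart from sorting, the implementation uses a constant number of vector operations per evaluation.

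### 3.2. Convergence Analysis

**Assumption 3.1.** There is a constant $A\ge1$ such that, for all $u$ and $z$:

- the map $(h,\theta)\mapsto\varphi_u(z;h,\theta)$ and its derivative are bounded by $A$, and the derivative is $A$-Lipschitz;
- the loss $\mathcal L_z$ is convex in the network output, and its gradient is bounded by $A$ and $A$-Lipschitz.

No convexity in the parameters is assumed. The cross-entropy loss satisfies the second condition. Unbounded smooth units can be cut off outside a bounded region containing the states of the reference run, in which case $A$ depends on that region.

The next assumption is needed only when $r$ grows with $1/\varepsilon$.

**Assumption 3.2.** The map $h\mapsto\partial_h\varphi_u(z;h,\theta)-\partial_h\varphi_u(z;h,\theta')$ is $A|\theta-\theta'|$-Lipschitz for all $u,z,\theta,\theta'$.

This holds if the third derivatives are bounded by $A$. It is automatic for one hidden layer, where the units can be written as functions of $z$ and $\theta$ alone.

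**Theorem 3.3.** *Let Assumption 3.1 hold and let $r\ge1$. There is a constant $C=C(A,r)$ with the following property. If $\eta\le(1-\mu)^2/C$, then Algorithm 1, with the hyperparameters of Appendix A.3, reproduces the run (2) to accuracy $\varepsilon$ at $r$-rate cost*

$$
C\,(Te^R)^C\,r^4\;\varepsilon^{-2}N_*^{1/r}\,\log^2(1/\varepsilon).
$$

*The returned network has at most $2N$ units. If Assumption 3.2 also holds, then $C$ depends only on $A$.*

The proof is in Appendix A. Given $A$, $T$ and $R$, the bound does not depend on the depth, the dimensions, the batch size or the number of steps. Under Assumption 3.2, the choice $r=\lceil\log(1/\varepsilon)\rceil$ gives $O(\varepsilon^{-2}\log^6(1/\varepsilon))$ evaluations, however large the network is. Since the loss is $A$-Lipschitz, the test loss of $\widehat F$ is within $A\varepsilon$ of that of SGD whenever the accuracy guarantee holds.

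## 4. Complexity Analysis

We now show that the exponent $1/r$ cannot be improved.

**Theorem 4.1.** *There are absolute constants $A$ and $C$ with the following property. Let $r\ge1$, let $N_*\ge C\log^6(1/\varepsilon)$, and let $D\ge\varepsilon^{-2}$ be even. Consider networks with one hidden layer of $N$ units that satisfy Assumptions 3.1 and 3.2, trained with batch size one, $\mu=0$, $\eta=2/D$ and $T=R=2$. If an algorithm reproduces every such run to accuracy $\varepsilon$ at $r$-rate cost $W$, then*

$$
W\ge\frac{\varepsilon^{-2}N_*^{1/r}}{C\log^{11}(1/\varepsilon)}.
$$

The proof, in Appendix B, uses one architecture that is fully known to the algorithm. Only the input features are hidden. The bound therefore also applies to algorithms that tune their rates to the architecture, or change their partition during training.

The construction encodes one hidden sign for each power of two $K$ in a wide range. A unit reveals almost nothing about that sign until it has been evaluated about $K$ times, and about $\varepsilon^{-2}/K$ such units are needed to determine it. An algorithm must meet this requirement for every $K$. With only $r$ rates, it must overspend at some $K$ by a factor of about $N_*^{1/r}$.

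For $r=1$ and $N\le D=\varepsilon^{-2}$, the theorem says that the cost $ND$ of SGD is optimal up to logarithms. Neither subsampling the units uniformly nor changing the optimizer avoids it. At the other extreme, a cost of $\varepsilon^{-2}\log^{O(1)}(1/\varepsilon)$ requires $\Omega(\log N_*/\log\log(1/\varepsilon))$ rates.

## 5. Transfer Learning and Training From Scratch

A direct Grönwall argument would make the cost in Theorem 3.3 exponential in $T$. Our bound is exponential only in $R$. For cross-entropy we have $|\nabla\mathcal L_z|\le\sqrt2\,\mathcal L_z$, so $R$ can be taken to be $\sqrt2$ times the area under the training-loss curve. The bound is therefore strongest for runs whose loss falls quickly, as one expects in fine-tuning. For such runs it reaches the limit of training.

**Corollary 5.1.** *In the setting of Theorem 3.3, suppose that the run continues indefinitely and that $\rho_t\le ae^{-b\gamma t}$ for constants $a,b>0$. Then SGD converges, and its limit can be reproduced to accuracy $\varepsilon$ at $r$-rate cost $O(\varepsilon^{-2}N_*^{1/r}\log^{O(1)}(1/\varepsilon))$. The implied constants depend only on $A,r,a,b$.*

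Vlaar & Leimkuhler (2022) found that their speed-up did not carry over to training from scratch. The next result identifies one obstruction, although we do not claim that it explains their experiments. A run that starts at a saddle amplifies small features of the data, and no number of rates compensates for this.

**Theorem 5.2.** *There are absolute constants $A$ and $C$ with the following property. Let $N$ be even, $\mu=0$, $\eta\le1$, $T=R=\eta D\ge1$ and $\varepsilon\le1/24$. Consider runs with $L=2$ and batch size one that satisfy Assumptions 3.1 and 3.2. If an algorithm reproduces every such run to accuracy $\varepsilon$ at $r$-rate cost $W$, for any $r$, then*

$$
W\ge C^{-1}\min\{ND,\;2^R\varepsilon^{-2}\}.
$$

Both results are proved in Appendix C.

## 6. Related Work

Linear drift, geometric families of rates and the deactivation of random slow parameters all appear in Vlaar & Leimkuhler (2022). Our thinned passes resemble stochastic depth (Huang et al., 2016) and random batch methods (Jin et al., 2020). Multigrid methods for residual networks have been studied experimentally by Gaedke-Merzhäuser et al. (2020).

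Chizat (2025) analyzes the forward and backward passes of (1) as stochastic approximations and obtains a sampling error of order $N^{-1/2}$. Our analysis of thinning follows this viewpoint. Together with a statistical error of order $D^{-1/2}$, such bounds lead to the single-rate cost $\varepsilon^{-4}$. The use of an integrated loss in place of the training time is due to work on finite-width errors in shallow networks, most directly Glasgow & Bruna (2026).

The telescoping network (4) is a multilevel Monte Carlo construction (Heinrich, 2001; Giles, 2008). For a class of McKean–Vlasov equations, Ricketson (2015) builds the mean field at each level from the coarser levels. Szpruch et al. (2019) drive particles by signed multilevel measures. Hutzenthaler et al. (2022) reach cost $\varepsilon^{-2-\delta}$ for every $\delta>0$ on a fixed time interval, using multilevel Picard iteration. An exponent close to two is thus known for those equations. Our upper bound must also handle an interaction that passes through a deep nonlinear network, keep the dependence on time polynomial, and use only $r$ rates.

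Creutzig et al. (2009) separate fixed from variable subspace sampling in infinite-dimensional quadrature, which is the closest precedent we know for a separation between one level and many. The oscillating perturbations in our lower bound come from the theory of deconvolution (Carroll & Hall, 1988; Fan, 1991). To our knowledge, the cost of training as a function of the number of rates had not been determined before.

## 7. Discussion and Future Work

**Scope.** Our results are worst-case statements in an evaluation model. They concern reproducing the function that SGD learns, which can be harder than reaching the same loss by another route. The $1/N$ scaling in (1) is essential to thinning. The constants are large, and we make no claim about wall-clock time.

**Smoothness.** The lower bound uses units with Lipschitz gradients and large higher derivatives. Smoother classes may have different exponents. ReLU units are not covered by the upper bound.

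**Splitting choices.** Our scheme stores several copies of some units, and its output has signed multipliers. It remains open whether the same cost is achievable while keeping exactly the original architecture.

## 8. Conclusion

For the networks considered here, the product of model size and data size is the optimal cost of single-rate training. With $r$ rates, the factor due to model size falls to its $r$-th root, and it can fall no further. Multirate training therefore has a provable polynomial advantage over every single-rate method, and this advantage grows with each additional time scale.

## Appendix A. Convergence Analysis

In this appendix $C$ denotes constants that depend only on $A$ and $r$, and only on $A$ under Assumption 3.2. We omit the argument $z$ when it is fixed.

### A.1. Stability of the passes

A *signed network* is a finite list of terms, each with a weight $c>0$. A *single* term adds $c\varphi_u(h,\theta)$ to layer $\lambda(u)$. A *paired* term adds $c[\varphi_u(h,\theta)-\varphi_u(h,\theta')]$. Writing $[u,\theta]$ for a point mass, we also regard these terms as the measures $c[u,\theta]$ and $c([u,\theta]-[u,\theta'])$. The reference network at step $t$ is $\nu_t=N^{-1}\sum_u[u,\theta_{t,u}]$.

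The *load* of a single term is $c$, and that of a paired term is $c\min\{1,|\theta-\theta'|\}$. A network is *admissible* if its total load is at most $6$ and its total weight is at most $2r$. The network $\nu_t$ is admissible. By (3), every $\sigma^\ell$ and every thinning of it has total weight at most $2r$.

Let $\Phi_j(h)$ be the sum of the terms in layer $j$. For an admissible network,

$$
\sum_j\sup_h|\partial\Phi_j(h)|\le12A,\qquad \sum_j\operatorname{Lip}(\partial\Phi_j)\le C. \tag{5}
$$

Indeed, each term contributes at most $2A$ times its load to the first sum. It contributes at most $2A$ times its weight to the second sum, or $2A$ times its load under Assumption 3.2. This is the only place where $r$ enters the constants.

The backward pass is $b_L=\nabla\mathcal L(h_L)$ and $b_{j-1}=b_j+\partial\Phi_j(h_{j-1})^\top b_j$. Hence $|b_j|\le e^{12A}|b_L|$ and $|G^\sigma|\le A^2e^{12A}$.

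For an admissible $\sigma$, define

$$
\psi(u,\theta)=\Big(\varphi_u(h^\sigma_{\lambda(u)-1},\theta),\ \partial_h\varphi_u(h^\sigma_{\lambda(u)-1},\theta)^\top b^\sigma_{\lambda(u)}\Big).
$$

This function is bounded by $C$ and is $C$-Lipschitz in $\theta$. For a signed measure $\tau$, define the seminorm

$$
\|\tau\|_{\sigma,z}=\max_j\Big|\int\mathbf 1_{\{\lambda(u)\le j\}}\,\psi\,d\tau\Big|.
$$

**Lemma A.1.** *If $\sigma$ and $\tilde\sigma$ are admissible, then for all $j,u,\theta$,*

$$
|h_j^{\tilde\sigma}-h_j^\sigma|+|b_j^{\tilde\sigma}-b_j^\sigma|+|G^{\tilde\sigma}(z;u,\theta)-G^\sigma(z;u,\theta)|\le C\|\tilde\sigma-\sigma\|_{\sigma,z}.
$$

*Proof.* Put $\Delta=\|\tilde\sigma-\sigma\|_{\sigma,z}$, and mark quantities of $\tilde\sigma$ with a tilde. We have

$$
\tilde h_j-h_j=\sum_{i\le j}\big[\tilde\Phi_i(\tilde h_{i-1})-\tilde\Phi_i(h_{i-1})\big]+\sum_{i\le j}(\tilde\Phi_i-\Phi_i)(h_{i-1}).
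$$

The last sum has norm at most $\Delta$. By (5) and the discrete Grönwall inequality, $|\tilde h_j-h_j|\le e^{12A}\Delta$. Next,

$$
\begin{aligned}
\tilde b_j-b_j={}&\tilde b_L-b_L+\sum_{i>j}\partial\tilde\Phi_i(\tilde h_{i-1})^\top(\tilde b_i-b_i)\\
&+\sum_{i>j}\big[\partial\tilde\Phi_i(\tilde h_{i-1})-\partial\tilde\Phi_i(h_{i-1})\big]^\top b_i+\sum_{i>j}(\partial\tilde\Phi_i-\partial\Phi_i)(h_{i-1})^\top b_i.
\end{aligned}
$$

The term $\tilde b_L-b_L$ and the second sum have norm at most $C\Delta$, and the last sum has norm at most $2\Delta$. Grönwall's inequality gives $|\tilde b_j-b_j|\le C\Delta$. The bound on $G$ follows from its definition. ∎

**Lemma A.2.** *Let $(\lambda_i,Y_i)$ be finitely many independent pairs, each consisting of a random layer and a random vector. Then*

$$
\mathbb E\max_j\Big|\sum_i\big(\mathbf 1_{\{\lambda_i\le j\}}Y_i-\mathbb E[\mathbf 1_{\{\lambda_i\le j\}}Y_i]\big)\Big|^2\le16\sum_i\mathbb E|Y_i|^2.
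$$

*Proof.* By symmetrization, the left side is at most $4\,\mathbb E\max_j|\sum_i\xi_i\mathbf 1_{\{\lambda_i\le j\}}Y_i|^2$, where the $\xi_i$ are independent uniform signs. Condition on the pairs and order them by layer. The sums become partial sums of a martingale, and Doob's inequality gives the remaining factor $4$. ∎

### A.2. The gradient at one scale

**Lemma A.3.** *Suppose that $\sigma^\ell$ has load at most $5$. Then the output of Algorithm 2 satisfies*

$$
\big|\mathbb E\hat g-\mathbb E_{z\sim P_t}G^{\sigma^\ell}(z;u,\theta_u^\ell)\big|\le C2^{-m/2},\qquad \mathbb E|\hat g|^2\le Cm.
$$

*Whatever the load, the expected number of draws from each part is at most $3m$.*

*Proof.* Fix $z$. The loads of the terms of $\sigma^\ell[n]$ are independent, are at most $2/n$ each, and have total mean at most $5$. Their second moments therefore sum to at most $10/n$. By Chebyshev's inequality, $\sigma^\ell[n]$ is admissible except with probability at most $10/n$.

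The integral of $\psi$ against a term has norm at most $C$ times its load. Lemma A.2 thus gives $\mathbb E\|\sigma^\ell[n]-\sigma^\ell\|^2_{\sigma^\ell,z}\le C/n$. The projection in Algorithm 2 fixes $G^{\sigma^\ell}$ and does not increase distances. Using Lemma A.1 when the thinned network is admissible, and boundedness otherwise, we obtain

$$
\mathbb E|X_i-G^{\sigma^\ell}|^2\le C2^{-i}.
$$

Averaging over $J$ telescopes to $\mathbb E\hat g=\mathbb EX_m$, which proves the first bound. For the second,

$$
\mathbb E|\hat g|^2\le2\,\mathbb E|X_0|^2+2\sum_{i=1}^m2^i\,\mathbb E|X_i-X_{i-1}|^2\le Cm.
$$

The expected number of draws from a part is at most $1+\sum_{i=1}^m2^{-i}(2^i+2^{i-1})\le3m$. ∎

For vectors $x=(x_u)_{u\in U_\ell}$ we use the norm $\|x\|^2=c_\ell\sum_u|x_u|^2$ and its inner product. Let $\sigma_t^\ell(x)$ be the network $\sigma^\ell$ at step $t$, with the copies of scale $\ell$ replaced by $x$. Define

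$$
\mathcal G_t(x)=\Big(\mathbb E_{z\sim P_t}G^{\sigma^\ell_t(x)}(z;u,x_u)\Big)_{u\in U_\ell},\qquad
\rho_t(x)=\mathbb E_{z\sim P_t}\big|b_L^{\sigma_t^\ell(x)}\big|.
$$

**Lemma A.4.** *Suppose that $\sigma_t^\ell(x)$ is admissible for every $x$. Put $\delta=x-x'$ and $a=\mathcal G_t(x)-\mathcal G_t(x')$. Then*

$$
\langle a,\delta\rangle\ge C^{-1}\|a\|^2-C\big(\rho_t(x')+\|\delta\|^2\big)\|\delta\|^2.
$$

*Proof.* Fix $z$, and let $f(x)$ be the output of $\sigma^\ell_t(x)$. Let $\Pi_j$ be the Jacobian of $h_L$ with respect to $h_j$, which is the product of the matrices $I+\partial\Phi_i(h_{i-1})$ for $i>j$. Then

$$
\partial f(x)v=c_\ell\sum_u\Pi_{\lambda(u)}\,\partial_\theta\varphi_u(h_{\lambda(u)-1},x_u)\,v_u,
$$

so $\|\partial f\|\le C$ by (3) and (5).

Replacing $x$ by $x'$ changes the maps $\Phi_j$, and also the maps $\partial\Phi_j$, by at most $Ac_\ell\sum_u|\delta_u|\le C\|\delta\|$ in supremum norm, summed over $j$. By (5) and Grönwall's inequality, every $h_j$ changes by at most $C\|\delta\|$, and hence so does every $\Pi_j$. The matrix multiplying $v_u$ therefore changes by at most $C(\|\delta\|+|\delta_u|)$. By Cauchy–Schwarz, $\partial f$ is $C$-Lipschitz.

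Put $y=\nabla\mathcal L(f(x'))$ and $e=\nabla\mathcal L(f(x))-y$. Then $a$ is the average over $z$ of

$$
a_z=\partial f(x)^*e+(\partial f(x)-\partial f(x'))^*y.
$$

Since $\mathcal L$ is convex with $A$-Lipschitz gradient, $\langle e,f(x)-f(x')\rangle\ge|e|^2/A$. Consequently

$$
\langle a_z,\delta\rangle\ge\frac{|e|^2}{A}-C(|e|+|y|)\|\delta\|^2\ge\frac{|e|^2}{2A}-C\big(|y|+\|\delta\|^2\big)\|\delta\|^2.
$$

Also $\|a_z\|^2\le C|e|^2+C|y|\|\delta\|^2$, because $|y|\le A$. Combine the two estimates, average over $z$, and apply Jensen's inequality. ∎

### A.3. Hyperparameters and tracking

Let $C_1\ge10$ be a sufficiently large constant of the same kind as $C$. Set

$$
\Gamma=C_1Te^{C_1R},\qquad Q=\lceil\Gamma^{24}\varepsilon^{-2}\rceil,\qquad m=\lceil\log_2Q\rceil,
$$

$$
B=\max\{1,\lfloor N/Q\rfloor\},\qquad M=N/B,\qquad k=\lceil\max\{\Gamma^2,M^{1/r}\}\rceil.
$$

Then $1\le M\le\min\{N,2Q\}$. Let $s$ be the least positive integer with $k^s\ge M$. Thus $s\le r$, $c_\ell=k^{\ell-1}/M$ and $1/k\le c_s\le1$. The rates are

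$$
n_\ell=Hkc_\ell,\qquad H=s^2\Gamma^4mQ.
$$

For the analysis, put $k_*=\min\{k,\sqrt{2Q}\}$ and $\beta=1/(16s^2k_*T)$. If $s\ge3$, then $k^2<M$, so $k_*=k$.

At scale $\ell$, restrict the reference run to $U_\ell$ and define

$$
\delta_t^\ell=\theta_t^\ell-\theta_t,\qquad v_t^\ell=\gamma(p_t^\ell-p_t),\qquad V_t^\ell=\|\delta_t^\ell-\mu v_t^\ell\|^2+\|v_t^\ell\|^2.
$$

Note that $V_0^\ell=0$ and $\|\delta_t^\ell\|^2\le2V_t^\ell$. Let $\Omega_\ell$ be the event that $V_t^q\le\beta$ for all $q\le\ell$ and $t\le D$. Let $\Omega_0$ be the whole probability space.

On $\Omega_{\ell-1}$, the network $\sigma_t^\ell(x)$ has load at most $5$ for every $x$ and $t$. Indeed, parts $1$ and $\ell$ have load at most $2$ each. A part $q$ with $1<q<\ell$ exists only if $s\ge3$, and its load is at most

$$
c_q\sum_{u\in U_q}\big(|\delta^q_{t,u}|+|\delta^{q-1}_{t,u}|\big)\le\sqrt2\big(\|\delta_t^q\|+\sqrt k\,\|\delta_t^{q-1}\|\big)\le4\sqrt{k\beta}\le\frac1s.
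$$

Here each error is measured in the norm of its own scale.

The error that scale $\ell$ inherits from the slower scales is $\tau_t^\ell=\sigma_t^\ell(\theta_t)-\nu_t$. We measure it by

$$
w_\ell=Q^{-1/2}+\sup_{t,z}\Big(\mathbb E\big[\mathbf 1_{\Omega_{\ell-1}}\|\tau_t^\ell\|_{\nu_t,z}^2\big]\Big)^{1/2}.
$$

**Lemma A.5.** *Let $t_*$ be the first $t$ with $V_t^\ell>\beta$, or $\infty$ if there is none. For every $t\le D$,*

$$
\mathbb E\big[\mathbf 1_{\Omega_{\ell-1}}V^\ell_{t\wedge t_*}\big]\le CT^2e^{CR}\Big(w_\ell^2+\frac m{n_\ell}\Big).
$$

*Proof.* Condition on $U_1,\dots,U_\ell$ and on the whole trajectories of the slower scales, and suppose that $\Omega_{\ell-1}$ holds. This does not affect the law of the random choices at scale $\ell$, since the slower scales do not use them. Drop the index $\ell$ from $\delta$, $v$ and $V$, and put

$$
\Delta_t^2=Q^{-1}+\mathbb E_{z\sim P_t}\|\tau_t^\ell\|^2_{\nu_t,z}.
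$$

Let $d_t$ be the vector of scaled kick sums in step 3 of Algorithm 1, minus $g_t$. The two momentum recursions give

$$
v_{t+1}=\mu v_t+\gamma d_t,\qquad \delta_{t+1}-\mu v_{t+1}=\delta_t-\mu v_t-\gamma d_t.
$$

Therefore

$$
V_{t+1}=V_t-(1-\mu^2)\|v_t\|^2-2\gamma\langle d_t,\delta_t\rangle+4\gamma\mu\langle d_t,v_t\rangle+2\gamma^2\|d_t\|^2.
$$

Write $\mathbb E_t$ for expectation given the past, and decompose

$$
\bar d_t=\mathbb E_td_t=a_t+e_t,\qquad a_t=\mathcal G_t(\theta_t^\ell)-\mathcal G_t(\theta_t).
$$

Lemmas A.1 and A.3 give $\|e_t\|\le C\Delta_t$ and $\rho_t(\theta_t)\le\rho_t+C\Delta_t$. The variance formula for a compound Poisson sum gives $\mathbb E_t\|d_t-\bar d_t\|^2\le Cm/(\gamma n_\ell)$. Using

$$
4\gamma\mu\langle\bar d_t,v_t\rangle\le(1-\mu)\|v_t\|^2+\frac{4\gamma^2}{1-\mu}\|\bar d_t\|^2,
$$

we obtain

$$
\mathbb E_tV_{t+1}\le V_t-2\gamma\langle a_t+e_t,\delta_t\rangle+\frac{12\gamma^2}{1-\mu}\big(\|a_t\|^2+\|e_t\|^2\big)+\frac{C\gamma m}{n_\ell}.
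$$

The stepsize condition makes $\gamma/(1-\mu)$ small enough that Lemma A.4 absorbs the term in $\|a_t\|^2$. Hence

$$
\mathbb E_tV_{t+1}\le V_t+C\gamma\Big[\big(\rho_t+\Delta_t+\|\delta_t\|^2\big)\|\delta_t\|^2+\Delta_t\|\delta_t\|+\Delta_t^2+\frac m{n_\ell}\Big].
$$

For $t<t_*$ we have $\|\delta_t\|^2\le2/T\le2$. Also $\Delta_t\|\delta_t\|\le T\Delta_t^2+\|\delta_t\|^2/T$. Thus, for $t<t_*$,

$$
\mathbb E_tV_{t+1}\le\big(1+C\gamma(\rho_t+1/T)\big)V_t+C\gamma\big(T\Delta_t^2+m/n_\ell\big).
$$

The stopped process satisfies the same inequality for all $t$. The product of the growth factors is at most $e^{C(R+1)}$. Iterate, and then remove the conditioning using $\mathbb E[\mathbf 1_{\Omega_{\ell-1}}\Delta_t^2]\le w_\ell^2$. ∎

### A.4. Proof of Theorem 3.3

**Passing between scales.** If $B=1$, then $\tau_t^1=0$. Otherwise $c_1\le1/Q$, and Lemma A.2, with one pair for each block, gives $\mathbb E\|\tau_t^1\|_{\nu_t,z}^2\le Cc_1$. In both cases $w_1\le\Gamma Q^{-1/2}$.

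For $u\in U_\ell$, put $\pi_u=[u,\theta^\ell_{t,u}]-[u,\theta_{t,u}]$. By (4), for $\ell<s$,

$$
\tau_t^{\ell+1}-\tau_t^\ell=c_\ell\sum_{u\in U_\ell}\pi_u-c_{\ell+1}\sum_{u\in U_{\ell+1}}\pi_u. \tag{6}
$$

Condition on scales $1,\dots,\ell$, which determine $\Omega_\ell$. Each $u\in U_\ell$ still lies in $U_{\ell+1}$ with probability $1/k$, and the choices in different blocks are independent. The right side of (6) therefore has mean zero. By Lemma A.2, the conditional second moment of its seminorm is at most

$$
C\,\frac{c_{\ell+1}^2}{k}\sum_{u\in U_\ell}|\delta_{t,u}^\ell|^2=Cc_{\ell+1}\|\delta_t^\ell\|^2.
$$

For $\ell=s$, define $\tau_t^{s+1}=\sigma_t^s-\nu_t$, $U_{s+1}=\emptyset$ and $c_{s+1}=1$, and define $w_{s+1}$ by the same formula as before. Then (6) still holds, and the same bound follows from Cauchy–Schwarz.

On $\Omega_\ell$ we have $t_*>D$. Also $c_{\ell+1}/n_\ell\le1/H$ for all $\ell\le s$. Minkowski's inequality and Lemma A.5 give, for $C_1$ large,

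$$
w_{\ell+1}\le\big(1+\Gamma\sqrt{c_{\ell+1}}\big)w_\ell+\Gamma\sqrt{m/H}.
$$

Since $c_{s-i}\le\Gamma^{-2i}$, the product of the factors $1+\Gamma\sqrt{c_{\ell+1}}$ is at most $(1+\Gamma)^2e^2\le\Gamma^3$. Hence, for every $\ell\le s+1$,

$$
w_\ell\le\Gamma^3\big(\Gamma Q^{-1/2}+s\Gamma\sqrt{m/H}\big)\le2\Gamma^4Q^{-1/2}. \tag{7}
$$

**Accuracy.** We have $\sum_\ell m/n_\ell\le2m/n_1\le4/(s^2\Gamma^4k)$. Markov's inequality, Lemma A.5 and (7) give

$$
\Pr(\Omega_s^c)\le\frac{\Gamma^2}{\beta}\sum_{\ell=1}^s\Big(w_\ell^2+\frac m{n_\ell}\Big)\le\frac{64s^3k_*T\Gamma^{10}}{Q}+\frac{64T}{\Gamma^2}\le\frac{91s^3Q^{-1/24}+64}{C_1}.
$$

Here we used $T\le\Gamma/C_1$, $k_*\le\sqrt{2Q}$ and $\Gamma\le Q^{1/24}$. Since $s\le1+\log_2(2Q)$, the last expression is at most $1/30$ for $C_1$ large.

On $\Omega_s$ the returned network is admissible. By Lemma A.1 and (7), for every $z$,

$$
\mathbb E\big[\mathbf 1_{\Omega_s}|\widehat F(z)-F_{\theta_D}(z)|^2\big]\le C\Gamma^8/Q\le\varepsilon^2/30.
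$$

Integrating over $z\sim P$ and applying Markov's inequality shows that the error exceeds $\varepsilon$ with probability at most $2/30$.

**Cost.** By (3), the expected number of kicks is at most $2sTHk$. Let $Y$ be the sum, over all kicks, of the number of draws per part. Put $\bar Y=360smTHk$. By Lemma A.3 and Markov's inequality, $\Pr(Y>\bar Y)\le1/60$.

Condition on the sets $U_q$, the numbers of kicks and the values of $J$, and suppose that $Y\le\bar Y$. The number of times a given term of part $q$ is drawn is then binomial, with mean at most $2c_q\bar Y$. Separately, the total number of kicks of a given copy of scale $q$ is Poisson, with mean at most $c_q\bar Y$.

A binomial or Poisson variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$. There are at most $8Q$ terms and at most $8Q$ copies, and $c_q\bar Y\ge180m$. By a union bound, the probability that $Y\le\bar Y$ and some count exceeds $12c_q\bar Y$ is at most $1/60$.

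A draw uses at most two evaluations of the drawn unit. A kick uses at most three further evaluations of the kicked unit. So, with probability at least $29/30$, every unit in $U_\ell\setminus U_{\ell+1}$ is evaluated at most $60\bar Y\sum_{q\le\ell}c_q\le120c_\ell\bar Y$ times. Taking these $s$ sets as the groups, the $r$-rate cost is at most

$$
240s\bar Y\le Cs^4m^2T\Gamma^4kQ.
$$

Finally, $Q\le2\Gamma^{24}\varepsilon^{-2}$, $k\le8\Gamma^{26}N_*^{1/r}$ and $m\le C\log(\Gamma/\varepsilon)$. These give the stated cost, and the total failure probability is at most $1/10$.

After collecting the terms of (4), the output has one unit for each copy. Their number is at most $N+2N/(k-1)\le2N$. ∎

## Appendix B. Proof of the Hierarchy Lower Bound

We prove Theorem 4.1. Put

$$
\Lambda=\lceil\log_2\varepsilon^{-2}\rceil,\qquad Z=\frac{\varepsilon^{-2}}{1280^2\Lambda^5},\qquad K_0=\frac{25\Lambda\varepsilon^{-2}}{N_*},\qquad W_0=\frac Z4\Big(\frac Z{2K_0}\Big)^{1/r}.
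$$

For $C$ large, the hypothesis gives $Z\ge2K_0$ and $N\ge\Lambda$, and $W_0$ is at least the bound in the theorem. Suppose that an algorithm succeeds at $r$-rate cost $W_0$. We may stop it after $W_0\le\varepsilon^{-4}$ evaluations without reducing its success probability.

Call a power of two $K\in[K_0,Z]$ a *resolution*. There are at most $\Lambda$ resolutions, and each satisfies $25\Lambda\le K\le D/2$. An execution *misses* $K$ if at most $Z/K$ units are evaluated more than $K/2$ times.

**Step 1: an execution of $r$-rate cost at most $W_0$ misses a resolution.** Suppose that it misses none, and fix a partition attaining the $r$-rate cost. Given $n\in[K_0/2,Z/4]$, choose a resolution $K\in[2n,4n)$. More than $Z/(4n)$ units are then evaluated more than $n$ times.

The groups whose maximum count exceeds $n$ contain all these units. The smallest such maximum, $n'$, therefore satisfies

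$$
n<n'\le\frac{4W_0}{Z}\,n=\Big(\frac Z{2K_0}\Big)^{1/r}n.
$$

Start from $n=K_0/2$. After $r$ applications we are still at most $Z/4$, so we can apply the argument $r+1$ times. This produces $r+1$ distinct group maxima, a contradiction.

**Step 2: the network.** Assign $N'=\lfloor N/\Lambda\rfloor\ge N/(2\Lambda)$ units to each resolution, and let any remaining units be zero. The output has one coordinate for each resolution, $h_0=0$, and the loss is minus the first coordinate. Each unit has a scalar parameter that starts at zero. On training examples, each unit writes only to the first coordinate. It therefore evolves independently of the others, by $\theta\mapsto\theta+\eta\,\partial_\theta\varphi_u$.

Fix a smooth compactly supported function $\chi$ with $\chi(\theta)=\theta$ on $[-3,3]$. Consider a unit $u$ of resolution $K$, and put $\omega=2\sqrt{\Lambda K}$. The unit has $K$ hidden signs $\xi_{u,1},\dots,\xi_{u,K}$, whose average we denote by $\bar\xi_u$.

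- In the first $D/2$ steps it computes $x_{t,u}\chi(\theta)$, where $x_{t,u}$ is an input feature. Put $j=\lfloor D/(2K)\rfloor$. Each sign $\xi_{u,i}$ is used for $j$ steps, with $x_{t,u}=\xi_{u,i}/(\eta jK)\in[-2,2]$. The feature is zero in any remaining steps. During this phase $|\theta_u|\le1$, and at its end $\theta_u=\bar\xi_u$.
- In the last $D/2$ steps it computes $-\omega^{-2}\cos(\omega\theta)$.
- On the test example $z_*$ it writes $\chi(\theta)$ to coordinate $K$.

The assumptions hold with an absolute constant $A$, and $T=R=2$. One evaluation of $u$ reveals at most one of its signs. We take the test distribution to be the point mass at $z_*$. The value $\widehat F(z_*)$ is then determined by the *transcript*, by which we mean the algorithm's random seed, its queries and their answers.

Let $\Psi$ be the map applied to $\theta$ by the second phase. It is odd. In the variable $y=\omega\theta$, it consists of $1/\eta$ iterations of $y\mapsto y+\eta\sin y$. Each iteration changes $\sin y$ by at most $\eta|\sin y|$. Hence $\sin y$ keeps its sign and at least a fraction $(1-\eta)^{1/\eta}\ge1/4$ of its initial size. It follows that

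$$
|\Psi(\theta)-\theta|\le\frac1\omega,\qquad(\Psi(\theta)-\theta)\sin(\omega\theta)\ge\frac{\sin^2(\omega\theta)}{4\omega}. \tag{8}
$$

Coordinate $K$ of $F_{\theta_D}(z_*)$ is $N^{-1}\sum_u\Psi(\bar\xi_u)$, summed over the units of resolution $K$.

**Step 3: random data.** Draw an independent uniform sign $v_K$ for each resolution. Given these, draw the sign vectors of the units independently. For a unit of resolution $K$, use the probability mass function

$$
2^{-K}\big(1+v_K\,a\sin(\omega\bar\xi)\big),\qquad a=\frac{\sqrt{K/Z}}{10\Lambda}\le\frac12.
$$

Write $\mathbb E_0$ for expectation under uniform signs. Since $\omega/K\le2/5$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,

$$
\mathbb E_0\sin^2(\omega\bar\xi)=\frac{1-\cos^K(2\omega/K)}2\ge\frac14,\qquad
\mathbb E_0[\bar\xi\sin(\omega\bar\xi)]=\sin\frac\omega K\,\cos^{K-1}\frac\omega K\ge0.
$$

By (8), the conditional mean of $\Psi(\bar\xi_u)$ is $v_Kf_K$, where

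$$
f_K=a\,\mathbb E_0[\Psi(\bar\xi)\sin(\omega\bar\xi)]\ge\frac a{16\omega}=4\Lambda\varepsilon.
$$

Since $\Psi^2$ is even, the conditional second moment is $\mathbb E_0\Psi(\bar\xi)^2\le2/K+2/\omega^2\le3/K$. By Chebyshev's inequality, the average over the $N'$ units differs from $v_Kf_K$ by $f_K/2$ or more with probability at most

$$
\frac{12}{KN'f_K^2}\le\frac{3\varepsilon^{-2}}{2\Lambda KN}\le\frac1{10\Lambda}.
$$

So, with probability at least $9/10$, every coordinate $K$ of $F_{\theta_D}(z_*)$ has sign $v_K$ and absolute value greater than $\varepsilon$.

Let $\hat v_K$ be the sign of coordinate $K$ of $\widehat F(z_*)$. By the guarantee of the algorithm and Step 1,

$$
\Pr\big(\text{some resolution is missed, and }\hat v_K=v_K\text{ for all }K\big)\ge\tfrac45. \tag{9}
$$

**Step 4: a missed sign cannot be recovered.** Fix $K$. Stop the algorithm just before a query that would cause more than $Z/K$ units to have more than $K/2$ evaluations. Let $\mathbb P_\pm$ be the law of the stopped transcript given $v_K=\pm1$. Let $\mathbb P_0$ be its law when the units of resolution $K$ have uniform signs and all other data keep their distribution.

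Under $\mathbb P_0$, the unrevealed signs of resolution $K$ are independent and uniform given the transcript. Therefore

$$
\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_u(1\pm aY_u),\qquad Y_u=\mathbb E_0[\sin(\omega\bar\xi_u)\mid\text{stopped transcript}],
$$

where $u$ ranges over the units of resolution $K$. We have $\mathbb E_0Y_u=0$ and $|Y_u|\le1$.

A unit that is never evaluated has $Y_u=0$. A unit with at most $K/2$ evaluations has $|Y_u|\le\cos^{K/2}(\omega/K)\le e^{-\Lambda}$. Hence

$$
\sum_uY_u^2\le\frac ZK+W_0e^{-2\Lambda}\le\frac{2Z}K.
$$

Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le\frac{2a^2Z}{K}=\frac1{50\Lambda^2}.
$$

By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/(5\Lambda)$. This distance equals $\mathbb E\,|\mathbb E[v_K\mid\text{stopped transcript}]|$. The event that $K$ is missed is the event that the algorithm is never stopped, and on it the stopped and full transcripts agree. Thus

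$$
\mathbb E\Big[\mathbf 1_{\{K\text{ is missed}\}}\,\big|\mathbb E[v_K\mid\text{transcript}]\big|\Big]\le\frac1{5\Lambda}.
$$

Let $\hat K$ be the smallest missed resolution, when one exists. Both $\hat K$ and $\hat v_{\hat K}$ are functions of the transcript. Summing over the possible values of $\hat K$ gives

$$
\Pr\big(\hat K\text{ exists and }\hat v_{\hat K}=v_{\hat K}\big)\le\frac12+\frac12\cdot\Lambda\cdot\frac1{5\Lambda}=\frac35.
$$

This contradicts (9). ∎

## Appendix C. Long Runs

**Proof of Corollary 5.1.** We may assume $b\le1$. The stepsize condition gives $\gamma\le1-\mu$, so $\mu\le e^{-\gamma}$ and we can take $R=2a/b$. By Appendix A.1, $|g_{t,u}|\le C\rho_t$. Solving (2) gives

$$
\theta_D=\theta_0-\gamma\sum_{t<D}(1-\mu^{D-t})g_t.
$$

The parameters therefore converge to a limit $\theta_\infty$, and

$$
|\theta_{\infty,u}-\theta_{D,u}|\le C\gamma\Big(\sum_{t<D}\mu^{D-t}\rho_t+\sum_{t\ge D}\rho_t\Big)\le Ca\Big(\gamma D+\frac2b\Big)e^{-b\gamma D}.
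$$

By Lemma A.1, the outputs at $\theta_D$ and $\theta_\infty$ differ by at most $\varepsilon/2$ for some $D$ with $\gamma D=O(\log(1/\varepsilon))$. Apply Theorem 3.3 with this $D$ and accuracy $\varepsilon/2$. ∎

**Proof of Theorem 5.2.** Let the hidden state be $(h^{(1)},h^{(2)})$, starting at zero, and let the loss be $-h^{(2)}$. Use two layers of $N/2$ units, with $\chi$ as in Appendix B. On example $t$, a first-layer unit computes $(2\chi(\theta)+2x_{t,u},\,0)$, where $|x_{t,u}|\le1$. A second-layer unit computes $(0,\,\chi(h^{(1)})^2/2)$. All parameters start at zero, and all features of the test example are zero.

The first-layer parameters remain equal to a common value $\theta_t$. Let $\bar x_t$ be the average of the features at step $t$. As long as $|\theta_t|\le1$,

$$
\theta_{t+1}=(1+\eta)\theta_t+\eta\bar x_t. \tag{10}
$$

If this bound holds up to step $D$, the first coordinate of the test output is $\theta_D$.

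Put $D_1=\lceil D/2\rceil$, $S=D_1N/2$ and $G=\eta D_1(1+\eta)^{D-D_1}$. Since $(1+\eta)^{1/\eta}\ge2$, we have $G\ge\max\{1/2,\,2^{R/2}/3\}$. Hence

$$
K=\min\big\{S,\lfloor(G/(12\varepsilon))^2\rfloor\big\}
$$

satisfies $K\ge1$ and $K\ge C^{-1}\min\{ND,2^R\varepsilon^{-2}\}$.

Order the $S$ pairs $(t,u)$ with $t<D_1$ by time, and form $K$ consecutive groups of $\lfloor S/K\rfloor$ pairs. Draw independent uniform signs $\xi_1,\dots,\xi_K$. In group $i$, set $x_{t,u}=\alpha(1+\eta)^{t+1-D_1}\xi_i$. Set all other features to zero.

The solution of (10) at step $D$ is a multiple of $\sum_i\xi_i$. The coefficient is proportional to $\alpha$ and is at least $\alpha G/(2K)$. We can therefore choose $\alpha\le1$ so that this solution satisfies

$$
\theta_D=\frac{6\varepsilon}{\sqrt K}\sum_{i=1}^K\xi_i,\qquad\max_{t\le D}|\theta_t|\le\frac{6\varepsilon}{\sqrt K}\max_{i\le K}|\xi_1+\dots+\xi_i|.
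$$

By Kolmogorov's inequality, it stays in $[-1,1]$, and so equals the true run, except with probability at most $36\varepsilon^2\le1/16$.

Suppose that $W\le K/2$, and stop the algorithm after $W$ evaluations. At least $K/2$ signs remain unseen. To estimate the solution of (10) within $\varepsilon$, the algorithm must place their sum in an interval of length $\sqrt K/3$. This sum lies on a lattice of spacing $2$, and each value has probability at most $\min\{1/2,\sqrt{2/K}\}$.

If $K<36$, the interval contains at most one lattice point. Otherwise it contains at most $\sqrt K/3$ points. In both cases its probability is at most $1/2$. The algorithm therefore succeeds with probability at most $1/2+1/16<9/10$, a contradiction. Hence $W>K/2$. ∎
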